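# The Tabular Robust DPO Penalty is Order-Optimal for Two Rounds of Data and Too Small for Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust DPO lowers the estimated reward of each action $a$ by $\sqrt{\rho L^\dagger_{aa}}$, where $L$ is the Laplacian of the comparison graph on $A$ actions and $\rho\asymp A+\log(1/\delta)$. Its analysis treats the graph as fixed, but preference data are often gathered in rounds, each planned from earlier labels. We find the smallest $\rho$ for which any learner can guarantee, with probability $1-\delta$, regret of the order of this penalty. We consider the tabular Bradley–Terry–Luce model with bounded rewards and $k\ge2$ rounds planned by a rule unknown to the learner. For $\delta\le1/20$, the answer is of order
$$A\min\{k,\log A\}+\log(1/\delta),$$
with no dependence on the number of comparisons. The lower bound is an example in which every effective resistance is $O(1/(A\min\{k,\log A\}))$, yet no learner can tell which of two actions is best. With unrestricted rounds, we also show that a guarantee in terms of the best action's penalty needs $\rho\gtrsim A\log A$ even under a known Elo matchmaker.

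## 1 Introduction

Direct Preference Optimization (DPO; Rafailov et al., 2023) fits a policy to pairwise labels, and it can favor responses that those labels barely cover. Robust DPO (rDPO; Anonymous) guards against this by subtracting a penalty $\kappa(a)=\sqrt{\rho L^\dagger_{aa}}$ from each estimated reward. Its multiplier $\rho\asymp A+\log(1/\delta)$ is the squared radius of a confidence ellipsoid, and its error bounds are proportional to $\max_a\kappa(a)$.

The factor $A$ looks wasteful. On a fixed graph, $L^\dagger_{aa}$ is already the order of the asymptotic variance of the estimate, so a union bound suggests that $\log A$ should suffice. However, preference datasets are often built in rounds, with earlier labels deciding what is compared next (Bai et al., 2022). We ask how far the multiplier can be lowered for such data, by any learner.

**Our approach.** We build two worlds that produce the same data. In the first, a set of anchor actions share one reward. In the second, their rewards form a rising ladder. The remaining actions are moved along the ladder between rounds, in steps that obey detailed balance for their posterior distributions. The steps reveal nothing about the world, but each round adds order $A$ to the conductance of the graph. Together with a matching analysis of rDPO, this gives three conclusions for bounded tabular rewards.

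1. With two rounds and an unknown collection rule, the rDPO multiplier is valid, and no learner improves it by more than a constant factor.
2. Each further round costs another order $A$, up to about $\log A$ rounds. After that the cost stops growing, however many rounds or comparisons are used.
3. With unrestricted rounds, a known Elo matchmaker already forces the cost $A\log A$ in the guarantee against the best action.

## 2 Related Work

**Fixed comparison graphs.** The ellipsoid behind rDPO comes from Shah et al. (2016) and Zhu et al. (2023). Hendrickx et al. (2019) and Chen (2023) show that effective resistance governs the estimation error on a fixed graph, given enough samples.

**Adaptive designs.** Pessimism with adaptively collected data is analyzed by Jin et al. (2021). Self-normalized bounds (Abbasi-Yadkori et al., 2011; Faury et al., 2020) give a multiplier of order $A\log N+\log(1/\delta)$ for $N$ comparisons. This is the best earlier bound we know for arbitrary adaptive collection.

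Khamaru et al. (2021), Lattimore (2023) and Chen et al. (2026) prove lower bounds for adaptive linear regression. They tune real-valued covariates to a running estimate, and our Elo example borrows that idea. Their designs are not available when every covariate must be a comparison. Indeed, our upper bound shows that the growth with $N$ disappears for policy learning from comparisons.

**Adaptive comparisons.** The closest work is Yang and Ma (2026). They study two rounds, with the second chosen by an adversary who may know the rewards. Assuming a well-connected first round, they bound the entrywise error by $O(\log^{3/2}A/\sqrt{\lambda_2(L)})$. They ask how the error for a given pair interacts with such augmentation. We answer the worst-case form of that question when no connectivity is required of the first round. Our clipping argument is related to their use of level sets of the error.

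Bramley (2015) and Hamilton and Tawn (2024) observe that adaptive pairing distorts fitted scores. Our examples show that such distortion can be impossible to correct.

## 3 Preliminaries

### 3.1 Setup and Notations

Fix one prompt with $A\ge2$ actions. The reward lies in
$$\mathcal R_B=\{r:\mathbf 1^\top r=0,\ \|r\|_\infty\le B\},\qquad B\ge1.$$
A comparison of $i_t$ with $j_t$ has vector $b_t=e_{i_t}-e_{j_t}$. Its label $y_t\in\{\pm1\}$ equals $1$ with probability $\sigma(b_t^\top r)$, where $\sigma$ is the logistic function. Put $\gamma=\sigma'(2B)$.

**Collectors.** In each round, a *$k$-round collector* chooses a finite list of pairs using earlier labels and private randomness. Fresh independent labels are then drawn for that list. The value $k=\infty$ allows any almost surely finite number of rounds. We write $k_A=\min\{k,\log A\}$.

The learner sees the full ordered transcript and may randomize. Guarantees must hold for every pair of a reward and a collector, so the collector may be tailored to the reward.

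**Notations.** Let $L=\sum_tb_tb_t^\top$ and $\|v\|_L^2=v^\top Lv$. Let $\bar v$ be the mean of $v$ and $\operatorname{osc}(v)=\max v-\min v$. On a connected graph,
$$\Gamma(a):=L^\dagger_{aa}=\sup_v\frac{(v_a-\bar v)^2}{\|v\|_L^2},\qquad R(a,a')=\sup_v\frac{(v_a-v_{a'})^2}{\|v\|_L^2}.\tag{1}$$
Here $R$ is the effective resistance, and $\Gamma(a)\le R_{\max}:=\max R$. On a disconnected graph we set $\Gamma\equiv\infty$, which makes the guarantees void. The letters $c,C,A_0$ denote positive absolute constants.

### 3.2 Robust DPO

For $\beta\ge0$ and a reference policy of full support, let
$$V(\pi)=\langle\pi,r\rangle-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),$$
with maximizer $\pi^*$. Let $\hat r$ maximize the likelihood subject to $\mathbf 1^\top\hat r=0$ and $\operatorname{osc}(\hat r)\le2B$. Put $\kappa_\rho(a)=\sqrt{\rho\,\Gamma(a)}$. The rDPO policy $\hat\pi$ maximizes
$$\langle\pi,\hat r-\kappa_\rho\rangle-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}).$$
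For $\beta>0$, this is the closed-form policy in Eq. (5) of the rDPO paper. The *regret* of a policy is $\max_ar_a-\langle\pi,r\rangle$.

## 4 The Optimal Penalty for Data Collected in Rounds

### 4.1 A Guarantee That Does Not Depend on the Sample Size

**Theorem 1 (Upper bound).** *Let $1\le k\le\infty$, $\beta\ge0$, $\delta\in(0,1)$ and $\rho\ge C\gamma^{-2}(Ak_A+\log(1/\delta))$. For every $r\in\mathcal R_B$ and every $k$-round collector, with probability at least $1-\delta$, rDPO satisfies*
$$V(\pi)-V(\hat\pi)\le2\sum_a\pi(a)\kappa_\rho(a)\qquad\text{for all policies }\pi.\tag{2}$$

For $k=\infty$, this penalty is not a confidence radius. Take $A=2$ and $r=0$. By the law of the iterated logarithm, a collector can wait until $|\hat r_1|>\kappa_\rho(1)$. The proof therefore cannot rely on the usual lower confidence bounds alone. It shows that estimation errors harm the policy only near the scales set by the temperature and the gaps between actions.

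### 4.2 A Matching Lower Bound

**Theorem 2 (Lower bound).** *Let $A\ge A_0$ and $2\le k\le\infty$. For every learner, there are $r\in\mathcal R_1$ and a $k$-round collector making at most $CA^2k_A$ comparisons such that, with probability at least $1/3$,*
$$R_{\max}\le\frac{C}{Ak_A}\qquad\text{and the learner's regret is at least }\frac1{32}.$$
*Suppose also that $\beta>0$ and $\pi_{\rm ref}$ gives mass $1/4$ to each of two designated actions. On the same event, the learner's policy is then at total variation distance at least $\frac18(1-e^{-1/(16\beta)})$ from $\pi^*$.*

The proof also shows that no estimator reliably finds the sign of the reward difference between those two actions, although that difference is $\pm1/16$.

For contrast, take $k\ge\log A$ and suppose the same graph had been fixed in advance. Theorem 1 with $k=1$ and $\beta=0$ would then give regret $O(1/\sqrt{\log A})$ at any fixed confidence level.

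Let $\rho^*(A,k,\delta)$ be the infimum of those $\rho$ for which some learner has regret at most $2\max_a\kappa_\rho(a)$ with probability at least $1-\delta$, for every $r\in\mathcal R_B$ and every $k$-round collector.

**Corollary 3 (Optimal multiplier).** *For $A\ge2$, $2\le k\le\infty$ and $\delta\le1/20$,*
$$c\Big(Ak_A+\log\frac1\delta\Big)\le\rho^*(A,k,\delta)\le C\gamma^{-2}\Big(Ak_A+\log\frac1\delta\Big).$$
*The same bounds hold when $\max_a\kappa_\rho(a)$ is replaced by the penalty of a best action.*

### 4.3 Knowing the Collector Does Not Help

The collector in Theorem 2 is tailored to the reward. The next one is not.

**Theorem 4 (Elo matchmaking).** *For $A\ge A_0$, there is a single deterministic collector with the following properties. It makes at most $A^2$ comparisons, and it chooses opponents adaptively only by matching Elo ratings. For every learner, even one designed for this collector, there is $r\in\mathcal R_1$ with a unique best action $a^*$ such that, with probability at least $1/3$,*
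$$\Gamma(a^*)\le\frac{C}{A\log A}\qquad\text{and the learner's regret is at least }\frac1{32}.$$

## 5 Conclusion

For bounded tabular rewards and an unknown collector, one look at the labels makes the factor $A$ in the rDPO penalty necessary. Further rounds raise it to $A\log A$ and no higher. With the multiplier set according to the number of rounds, rDPO attains the optimal order.

## Limitations

The results concern one prompt and a well-specified model. The dependence on $B$ is not optimized, and Corollary 3 is stated for unregularized regret. We do not determine the optimal multiplier for $k=1$, or for known collectors with few rounds. The examples use large $A$ and roughly $A^2$ comparisons. They do not show that the looser bound through $\lambda_2(L)$ in the rDPO paper is tight.

## A Theoretical Results

### A.1 Upper Bounds

Write $\Delta=\hat r-r$, $\kappa=\kappa_\rho$ and
$$S=\sum_t\big(\mathbb I[y_t=1]-\sigma(b_t^\top r)\big)b_t.$$
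All deterministic statements below concern connected graphs. Call $v$ a *contraction* of $\Delta$ if every difference $v_i-v_j$ lies between $0$ and $\Delta_i-\Delta_j$.

**Lemma 5.** *Every contraction $v$ of $\Delta$ satisfies $v^\top S\ge\gamma\|v\|_L^2$.*

*Proof.* The differences of $\hat r-v$ lie between those of $\hat r$ and $r$, so $\hat r-v+\bar v\mathbf 1$ is feasible. Let $\mathcal L$ be the negative log-likelihood. Optimality gives $\langle\nabla\mathcal L(\hat r),v\rangle\le0$. Since $\nabla\mathcal L(r)=-S$,
$$v^\top S\ge\sum_t\big(\sigma(b_t^\top\hat r)-\sigma(b_t^\top r)\big)b_t^\top v\ge\gamma\sum_t(b_t^\top\Delta)(b_t^\top v)\ge\gamma\|v\|_L^2.\qquad\square$$

**Lemma 6.** *Fix positive weights $p_\theta$, indexed by $\theta\in2^{\mathbb Z}$, with sum at most one. With probability at least $1-\delta$, for all $a$ and all $\theta\in2^{\mathbb Z}$ with $\theta\le|\Delta_a|$,*
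$$\theta^2\le2\gamma^{-2}\Gamma(a)x_\theta,\qquad x_\theta:=A\log(3A^2)+\log\frac1{\delta p_\theta}.$$

*Proof.* For fixed $v$, Hoeffding's lemma makes $\exp(4\gamma v^\top S-2\gamma^2\|v\|_L^2)$ a supermartingale as comparisons accumulate. The grid
$$\mathcal N_\theta=\tfrac{\theta}{2A}\{0,\dots,2A^2\}^A$$
has at most $(3A^2)^A$ points. By Ville's inequality and a union bound, with probability at least $1-\delta$ the exponent is at most $x_\theta$ for all $\theta$ and all $v\in\mathcal N_\theta$. By Lemma 5, every contraction in $\mathcal N_\theta$ then has $2\gamma^2\|v\|_L^2\le x_\theta$.

Suppose $\Delta_a\ge\theta$; the negative case is symmetric. The contraction $v'=\min(\Delta,\Delta_a)$ has $v'_a-\bar v'\ge\theta$. Scale it down until equality holds. Its largest entry is $v'_a$, so $\operatorname{osc}(v')\le A\theta$.

Sort its entries, round each consecutive gap down to a multiple of $\theta/(2A)$, and shift the minimum to zero. The result is a contraction $v\in\mathcal N_\theta$. Each difference changed by at most $\theta/2$, so $v_a-\bar v\ge\theta/2$. Now (1) gives $\|v\|_L^2\ge\theta^2/(4\Gamma(a))$, which proves the claim. $\square$

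**Lemma 7.** *For all actions $a,a'$, we have $\kappa(a')\le2A\kappa(a)$.*

*Proof.* Suppose $v_{a'}\ge v_a$, negating $v$ if necessary. The vector $v'=\max(v,v_a)$ satisfies $\|v'\|_L\le\|v\|_L$ and $\bar v'-v'_a\ge(v_{a'}-v_a)/A$. Hence $|v_{a'}-v_a|\le A\sqrt{\Gamma(a)}\|v\|_L$. It follows that $|v_{a'}-\bar v|\le(A+1)\sqrt{\Gamma(a)}\|v\|_L$. Apply (1). $\square$

**Proof of Theorem 1.** If $|\Delta_a|\le\kappa(a)$ for all $a$, the rDPO objective lies between $V(\pi)-2\langle\pi,\kappa\rangle$ and $V(\pi)$ at every $\pi$. Then (2) follows.

*Few rounds: $k\le\log A$.* Let $S_j,L_j$ be the contributions of round $j$, and let $\zeta$ be a standard Gaussian vector. Conditionally on the past and on that round's list, Hoeffding's lemma gives
$$\mathbb E\,e^{S_j^\top L_j^\dagger S_j}=\mathbb E\,e^{\sqrt2\,\zeta^\top(L_j^\dagger)^{1/2}S_j}\le\mathbb E\,e^{\|\zeta\|^2/4}=2^{A/2}.$$
Thus $\sum_jS_j^\top L_j^\dagger S_j\le kA+\log(1/\delta)$ with probability at least $1-\delta$. Lemma 5 and Cauchy–Schwarz yield
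$$\gamma\|\Delta\|_L^2\le\sum_j\Delta^\top S_j\le\|\Delta\|_L\sqrt{kA+\log(1/\delta)}.$$
By (1), $|\Delta_a|\le\kappa(a)$ for all $a$.

*Many rounds: $k>\log A$.* Put $q=r+\beta\log\pi_{\rm ref}$ and $g_a=\max q-q_a$. Let $\mathcal G$ consist of the positive numbers among $\beta,g_1,\dots,g_A$. Then $|\mathcal G|\le A$. If $\mathcal G$ is empty, every policy is optimal. Otherwise define
$$\Phi(\theta)=\min_{g\in\mathcal G}\max\{\theta/g,\ g/\theta\}.$$
The weights $p_\theta=1/(4A\Phi(\theta))$ sum to at most one over $2^{\mathbb Z}$.

Set $Q=32A^5$ and $x=A\log(3A^2)+\log(8AQ/\delta)$. Our assumption ensures $\rho\ge8\gamma^{-2}x$. Apply Lemma 6 after rounding $\theta$ down to a power of two, and use $x+\log z\le x\max\{1,z\}$. With probability at least $1-\delta$, for all $a$ and all real $\theta$,
$$0<\theta\le|\Delta_a|\quad\Longrightarrow\quad\theta^2<\kappa(a)^2\max\{1,\Phi(\theta)/Q\}.\tag{3}$$

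Let $\underline\kappa=\min_a\kappa(a)$. If $\Phi(\underline\kappa)\le16A^4$, Lemma 7 gives $\Phi(\kappa(a))\le Q$ for all $a$. Then (3) forces $|\Delta_a|<\kappa(a)$, and we are done.

Otherwise each $g\in\mathcal G$ is either *small*, meaning $g<\underline\kappa/(16A^4)$, or *large*, meaning $g>16A^4\underline\kappa$. For a large $g$, put $z=\sqrt{g/\underline\kappa}>4A^2$ and $\theta=z\underline\kappa$. Then $\Phi(\theta)\le z$. If $\theta\le|\Delta_a|$ for some $a$, then (3) and Lemma 7 would give $z^2<4A^2z$, which is false. Hence $\|\Delta\|_\infty<\theta$. Since also $\max_a\kappa(a)\le\theta$, the vector $f=\Delta-\kappa$ satisfies
$$\operatorname{osc}(f)\le3\sqrt{g\underline\kappa}\qquad\text{for every large }g.\tag{4}$$

If $\beta$ is large, use $\hat\pi\propto\pi^*e^{f/\beta}$. Let $\operatorname{Var}_s$ denote variance under the policy proportional to $\pi^*e^{sf/\beta}$. Then
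$$V(\pi^*)-V(\hat\pi)=\beta\,\mathrm{KL}(\hat\pi\|\pi^*)=\frac1\beta\int_0^1s\operatorname{Var}_s(f)\,ds\le\frac{\operatorname{osc}(f)^2}{8\beta}\le\frac98\underline\kappa.$$

Suppose instead that $\beta$ is small or zero. For each large $g_a$, (4) gives $\operatorname{osc}(f)\le g_a/2$. Hence $\hat\pi(a)\le e^{-g_a/(2\beta)}$, read as zero when $\beta=0$. In particular, $g_a\hat\pi(a)\le\beta$. Since $V(\pi)=\max q-\langle\pi,g\rangle+\beta\operatorname{Ent}(\pi)$, where $\operatorname{Ent}$ is entropy,
$$V(\pi^*)-V(\hat\pi)\le\beta\log A+A\beta+\frac{\underline\kappa}{16A^4}\le\underline\kappa.$$
In both cases the gap is at most $2\underline\kappa$, which implies (2). $\square$

### A.2 The Reversible Ladder

Throughout the lower bounds, $o(1)$ refers to $A\to\infty$. We describe rewards before centering. A reward with oscillation at most one lies in $\mathcal R_1$ after centering.

**Actions and rewards.** Set
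$$J=\min\{k-1,\lfloor\tfrac14\log_4A\rfloor\},\quad M=2\lceil\log A\rceil,\quad K=M4^{J-1},\quad h=\frac1{4K}.$$
Then $J\asymp k_A$. For $1\le j\le J$, put $D_j=4^{J-j}$ and $d_j=hD_j=1/(M4^j)$.

There are $K$ *anchors* $0,\dots,K-1$, two designated actions $a_0,a_1$, and $n=A-K-2$ *probes*. Independently for each probe, draw a uniform starting anchor $x_0$ and $w_0\sim N(0,4d_1^2)$. The two hypotheses are as follows.

| | anchor $x$ | probe | $a_0$ | $a_1$ |
|---|---|---|---|---|
| $H_0$ | $0$ | $w_0$ | $12/16$ | $11/16$ |
| $H_1$ | $hx$ | $hx_0+w_0$ | $12/16$ | $13/16$ |

With probability at least $1-2Ae^{-M^2/32}=1-o(1)$, every $|w_0|\le1/8$. On that event the oscillation is at most one, and under $H_i$ the action $a_i$ is best by a margin of $1/16$.

**Collection.** In round $j\le J$, compare each probe $m_j=d_j^{-2}$ times with its current anchor $x$. If both $x-D_j$ and $x+D_j$ are anchors, then apply the move rule of Lemma 8 with step $D_j$. Otherwise leave the probe at $x$.

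In round $J+1$, compare each probe $AJ$ times with its current anchor. Also compare $a_0$ with anchor $0$, and $a_1$ with anchor $K/2$, each $AJ$ times. These last comparisons have the same law under both hypotheses. Since $m_J\le M^2\sqrt A\le AJ$, the total number of comparisons is $O(A^2J)$.

A probe's *offset* $w$ is its reward minus that of its current anchor. Its labels depend only on $w$. Moving it by $\epsilon D_j$, with $\epsilon=\pm1$, leaves $w$ unchanged under $H_0$. Under $H_1$, the move changes $w$ to $w-\epsilon d_j$.

Call a density $\mu=e^{-U}$ *$P$-regular* if $|U''|\le P$ and $\mu$ is bounded by a multiple of a Gaussian density. The next lemma uses the acceptance rule of Barker (1965).

**Lemma 8 (Reversible move).** *Write $D=D_j$ and $d=d_j$. Suppose the offset has the same $d^{-2}$-regular density $\mu$ under both hypotheses. A collector that knows the hypothesis and the offset can move the probe by $0$ or $\pm D$, and issue a record that determines the move, so that:*

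1. *the record and the new offset have the same joint law under $H_0$ and $H_1$;*
2. *each of the moves $\pm D$ has probability exactly $1/8$;*
3. *given the record, the new offset has a $4d^{-2}$-regular density.*

*Proof.* Define
$$\nu_\epsilon(w)=\frac{\mu(w)\mu(w+\epsilon d)}{\mu(w)+\mu(w+\epsilon d)},\qquad\alpha=\int\nu_+=\int\nu_-.$$
Since $\int\mu U'=0$, Taylor's theorem gives $\mathrm{KL}(\mu\|\mu(\cdot+d))\le1/2$. By Pinsker's inequality, these two densities are within $1/2$ in total variation. Therefore
$$\alpha\ge\tfrac12\int\min\{\mu,\mu(\cdot+d)\}\ge\tfrac14.$$
Put $\lambda=1/(4\alpha)\le1$.

With probability $1-\lambda$, record "idle". Otherwise draw a uniform sign $\epsilon$ and accept it with probability $\nu_\epsilon(w)/\mu(w)$. On rejection, stay and record "rejected $\epsilon$". On acceptance, move by $\epsilon D$ under $H_0$ and by $-\epsilon D$ under $H_1$, and record only the move.

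Idling and rejection act identically under the two hypotheses. Under $H_0$, the joint density of a move by $\epsilon D$ and a new offset $w$ is $\frac\lambda2\nu_\epsilon(w)$. Under $H_1$, it is
$$\tfrac\lambda2\nu_{-\epsilon}(w+\epsilon d)=\tfrac\lambda2\nu_\epsilon(w).$$
This proves the first claim. The second follows from $\lambda\alpha/2=1/8$.

The new density is proportional to $\mu$, $\nu_\epsilon$ or $\mu-\nu_\epsilon$, each of which is at most $\mu$. Write $U_\epsilon=U(\cdot+\epsilon d)$ and $\Psi=\log(e^{-U}+e^{-U_\epsilon})$. The negative logarithms of the last two functions are $U+U_\epsilon+\Psi$ and $2U+\Psi$. Finally,
$$|\Psi''|\le d^{-2}+\tfrac14(U'-U_\epsilon')^2\le\tfrac54d^{-2},$$
which proves the third claim. $\square$

**Lemma 9.** *The transcript has exactly the same law under $H_0$ and $H_1$.*

*Proof.* Add the move records to each probe's transcript. We show by induction that this transcript and the current offset have the same joint law under both hypotheses. We also show that, at the start of round $j\le J$, the offset's conditional density is $(d_j^{-2}/4)$-regular.

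Both statements hold initially. Round $j$ multiplies the density by the same likelihood under both hypotheses, and adds at most $m_j/4=d_j^{-2}/4$ to $|U''|$. The collector can compute the resulting density from the transcript, so Lemma 8 applies. After the move, the density is $4d_j^{-2}$-regular, and $4d_j^{-2}=d_{j+1}^{-2}/4$ for $j<J$.

The final round again uses a common likelihood. The probes are independent, which completes the proof. $\square$

**Lemma 10.** *With probability $1-o(1)$, $R_{\max}\le C/(AJ)$.*

*Proof.* **Positions.** By Lemma 8, a probe's position is a Markov chain that starts from the uniform distribution. Let $P_j$ be the forward operator of step $j$. Let $\chi_j$ indicate the anchors whose distance from the nearer end of the ladder lies in $[D_j,2D_j)$. Direct calculation gives $P_j\mathbf 1\ge\mathbf 1-\chi_j/8$. By positivity,
$$P_i\cdots P_1\mathbf 1\ge\mathbf 1-\tfrac18\sum_{j\le i}P_i\cdots P_{j+1}\chi_j.$$
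The steps after $j$ total less than $D_j/3$. The $j$th summand is therefore supported at distances in $(2D_j/3,\,7D_j/3)$ from the nearer end. These ranges are disjoint for different $j$. Within the $j$th range all later moves are allowed, so the operators act as convolutions and the summand is at most one.

Thus every anchor has probability at least $7/(8K)$ at every step. Each pair $\{x,x+D_j\}$ has an endpoint from which step $j$ is allowed. A probe therefore crosses that pair at step $j$ with probability at least $1/(10K)$. Since $K\le MA^{1/4}$, Chernoff's bound shows that, with probability $1-o(1)$, every such pair is crossed by at least $n/(20K)$ probes.

**Energy.** A probe that crosses $\{x,x+D_j\}$ at step $j$ has at least $m_j$ comparisons with each endpoint. These contribute at least $\frac{m_j}{2}(v_{x+D_j}-v_x)^2$ to $\|v\|_L^2$. Each round's comparisons are used for at most two steps. Since $m_j=16K^2/D_j^2$,
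$$\|v\|_L^2\ge\frac n5\sum_{j=1}^JF_j,\qquad F_j:=\frac K{D_j^2}\sum_{x=0}^{K-1-D_j}(v_{x+D_j}-v_x)^2.$$
Splitting a long step into four short ones shows that $F_j\le F_{j+1}$. Hence
$$F_j\le\frac{5\|v\|_L^2}{n(J-j+1)}\le\frac{5j\|v\|_L^2}{nJ}.\tag{5}$$

**Chaining.** At level $j$, partition the anchors into consecutive blocks of length $D_j$. By Jensen's inequality, the squared differences between the means of adjacent blocks sum to at most
$$D_jF_j/K=4^{1-j}F_j/M.$$
There are $M$ blocks at level one, so their means differ by at most $\sqrt{F_1}$. For $j\ge2$, a block's mean is within $\sqrt{3\cdot4^{1-j}F_j}$ of the mean of its parent block. The blocks at level $J$ are single anchors.

Summing over levels and using (5), the oscillation of $v$ on the anchors is at most $C\|v\|_L/\sqrt{nJ}$. Every other action has $AJ$ comparisons with some anchor, so its value is within $\|v\|_L/\sqrt{AJ}$ of that anchor's value. Apply (1). $\square$

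**Proof of Theorem 2.** By Lemma 9, there is an $i\in\{0,1\}$ for which the learner's policy $\pi$ satisfies $\pi(a_i)\le\pi(a_{1-i})$ with probability at least $1/2$ under $H_i$. With probability at least $1/2-o(1)$, the resistance bound and the bounds $|w_0|\le1/8$ also hold.

By averaging, we can fix the draws $(x_0,w_0)$ so that all $|w_0|\le1/8$ and this event has probability at least $1/3$. This fixes a reward and a collector. On the event, $\pi(a_i)\le1/2$, so the regret is at least $1/32$.

For $\beta>0$, the best action satisfies $\pi^*(a_i)\ge\pi_{\rm ref}(a_i)=1/4$. Also $\pi^*(a_{1-i})=e^{-1/(16\beta)}\pi^*(a_i)$. Therefore
$$\|\pi-\pi^*\|_1\ge\pi^*(a_i)-\pi^*(a_{1-i})\ge\tfrac14\big(1-e^{-1/(16\beta)}\big).\qquad\square$$

**Proof of Corollary 3.** Theorem 1 with $\beta=0$ gives the upper bounds. Theorem 2 gives $\rho^*\ge cAk_A$ for $A\ge A_0$.

For the confidence term, compare action $1$ with each other action $m=\lfloor\log(1/\delta)\rfloor$ times, so that $R_{\max}\le2/m$. Consider the rewards $\pm e_2$. Their transcripts have KL divergence $m\tanh(1/2)\le m/2$. The Bretagnolle–Huber inequality says that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Here this is at least $\frac12\sqrt\delta>2\delta$.

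Apply this to the test $\pi(2)>1/2$. Under one of the two rewards, the regret is at least $1/2$ with probability greater than $\delta$. Hence $\rho^*\ge m/32$. This also covers $A<A_0$ after adjusting $c$. The lower bounds apply to the best-action guarantee because that guarantee is stronger. $\square$

### A.3 The Elo Ladder

We again use $K$ anchors, two designated actions and $n=A-K-2$ probes. The parameters are now
$$K=4\lceil A^{0.98}\rceil,\quad h=\frac1{4K},\quad t_0=\lceil A^{0.9}\rceil,\quad T=2\lceil A^{0.95}\rceil,\quad\eta=A^{-0.4}.$$

**Collection.** Anchor $x$ has the fixed rating $hx$. Each probe has an initial rating $s_{t_0}\in[2\eta,\frac14-2\eta]$, specified below. For $t=t_0,\dots,T$, compare the probe with anchor $X_t=\lfloor s_t/h\rfloor$ and update
$$s_{t+1}=s_t+\frac{2y_t}{t+1},$$
where $y_t=1$ means that the probe won. This is Elo's update for an evenly matched game, with a decreasing step size. Stop using the probe if $|s_t-s_{t_0}|>\eta$.

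Let $I$ be the set of anchors rated in $[4\eta,\frac14-4\eta]$. Add two fixed sets of comparisons.

- Compare each anchor outside $I$ once with the anchor $\lceil5\eta/h\rceil$ places toward the middle. These partners are distinct and lie in $I$.
- Let $W_0,W_1\subset I$ be blocks of $\lceil A^{0.38}\rceil$ consecutive anchors, starting at $K/4$ and $3K/4$. Compare $a_i$ with each anchor of $W_i$ exactly $\lceil A^{0.72}\rceil$ times.

For large $A$, the total number of comparisons is at most $A^2$.

**Rewards.** The probe rewards under $H_1$ are independent.

| | anchor $x$ | probe | $a_0$ | $a_1$ |
|---|---|---|---|---|
| $H_0$ | $0$ | $0$ | $12/16$ | $11/16$ |
| $H_1$ | $hx$ | $N(s_{t_0},4/t_0)$ | $13/16$ | $14/16$ |

With probability $1-o(1)$, all probe rewards lie in $[-1/8,3/8]$. The oscillation is then at most one, and under $H_i$ the action $a_i$ is best by a margin of $1/16$.

**Lemma 11.** *Uniformly over the initial ratings, the transcript laws satisfy $\mathrm{KL}(H_0\|H_1)=o(1)$.*

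*Proof.* A comparison whose logits differ by $u$ contributes at most $u^2/8$. The two fixed sets therefore contribute $O(K\eta^3)=o(1)$ and $O(A^{1.1}A^{-1.2})=o(1)$.

Consider an active probe at time $t$. Under $H_1$, let $e^{-U}$ be the posterior density of its reward $z$, so that $U''\ge t_0/4$. Define
$$\varepsilon_i(z)=\tanh\frac{z-hX_i}{2}-\frac{z-s_i}{2},\qquad\text{so that}\quad|\varepsilon_i(z)|\le\frac h2+\frac{|z-s_i|^3}{24}.$$
The rating update gives $ts_t=t_0s_{t_0}+\sum_{t_0\le i<t}(s_i+2y_i)$. Differentiating the log-posterior therefore yields
$$U'(z)=\frac t4(z-s_t)+\frac12\sum_{t_0\le i<t}\varepsilon_i(z).\tag{6}$$
Since $|s_i-s_t|\le2\eta$, we have $|U'(s_t)|\le T(h+\eta^3)\le1$.

Let $u=(\mathbb E|z-s_t|^4)^{1/4}$, with expectations taken under the posterior. Integration by parts gives $\mathbb E[(z-s_t)^3U'(z)]=3\mathbb E(z-s_t)^2$. Strong convexity then implies $\frac{t_0}{4}u^4\le3u^2+u^3$. Thus $u\le C/\sqrt{t_0}\le\eta$. Since $\eta^3=o(h)$, it follows that $\mathbb E|\varepsilon_i|\le h$ for all $i\le t$.

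Now use $\mathbb EU'=0$ in (6). The predictive mean of $y_t$ under $H_1$ is
$$\mathbb E\tanh\frac{z-hX_t}{2}=\mathbb E\varepsilon_t-\frac1t\sum_{t_0\le i<t}\mathbb E\varepsilon_i,$$
which has absolute value at most $2h$. Under $H_0$, the label is a fair coin. Each probe comparison therefore contributes at most $4h^2$ to the divergence. By the chain rule, the total is at most $4nTh^2=O(A^{-0.01})$. $\square$

**Lemma 12.** *The initial ratings can be chosen so that, under $H_0$, with probability $1-o(1)$,*
$$\max\{\Gamma(a_0),\Gamma(a_1)\}\le\frac{C}{A\log A}.$$

*Proof.* Draw the initial ratings independently and uniformly from $[2\eta,\frac14-2\eta]$. It suffices to prove the claim for this draw, since averaging then gives a deterministic choice.

Under $H_0$, the probe labels are fair coins. By the maximal Hoeffding inequality, some probe is stopped with probability at most $2Ae^{-\eta^2t_0/8}=o(1)$. We may therefore analyze the unstopped walks. The density of $s_t$ is at most $5$ everywhere, and at least $3$ on $[hx,h(x+1))$ for each $x\in I$. By Chernoff's bound, with probability $1-o(1)$,
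$$\text{at each time, each anchor is used by at most }3n/K\text{ probes.}\tag{7}$$

**Displacements.** Fix $t\in[t_0,T/2]$. The variable $Z=(s_{2t}-s_t)/h$ is independent of $s_t$, and its variance is $\ell_t^2\asymp K^2/t$. Its characteristic function is
$$\phi(\omega)=\prod_{i=t+1}^{2t}\cos(\vartheta/i),\qquad\vartheta=2\omega/h.$$
For $\Lambda(u)=(1-|u|)_+$, Fourier inversion gives
$$\mathbb E\Lambda(Z-j)=\frac1{2\pi}\int\phi(\omega)\cos(j\omega)\Big(\frac{\sin(\omega/2)}{\omega/2}\Big)^2d\omega.$$
We split this integral into three ranges. All estimates are uniform in $t$ and in $|j|\le\ell_t$.

- For $|\vartheta|\le t$, we have $0\le\phi(\omega)\le e^{-\ell_t^2\omega^2/2}$. Also $\phi(u/\ell_t)\to e^{-u^2/2}$ for fixed $u$. By dominated convergence, this range contributes $(e^{-j^2/(2\ell_t^2)}+o(1))/(\ell_t\sqrt{2\pi})$.
- For $t\le|\vartheta|\le t^2/100$, the numbers $|\vartheta|/i$ span an interval of length at least $1/3$. Their consecutive gaps are at most $1/100$ and agree within a factor of four. A fixed fraction of them thus lie at distance at least $1/20$ from $\pi\mathbb Z$. This range contributes $O(e^{-ct})$.
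- The remaining range contributes $O(1/(ht^2))=O(A^{-0.82})$. This is $o(1/\ell_t)$, because $1/\ell_t\ge cA^{-0.53}$.

Consequently, for $x,x'\in I$ with $|x-x'|\le\ell_t$,
$$\mathbb P(X_t=x,\ X_{2t}=x')\ge3h\,\mathbb E\Lambda\big(Z-(x'-x)\big)\ge\frac c{K\ell_t}.\tag{8}$$

**Concentration.** Let $G_t$ be the Laplacian of the graph that joins points of $I$ at distance at most $\ell_t$. Adjacent vertices have at least $\ell_t/2$ common neighbors, so the resistance between them is at most $4/\ell_t$.

Using (8), randomly thin the pairs $\{X_t,X_{2t}\}$ so that each edge of this graph is retained with probability exactly $c/(K\ell_t)$. The retained edge Laplacians are independent across probes. Each is at most $(4/\ell_t)G_t$ in the semidefinite order, and their sum has mean $cnG_t/(K\ell_t)$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For independent positive semidefinite matrices of dimension $d$, each of norm at most $b$ and with expected sum equal to the identity, it gives
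$$\mathbb P\big(\lambda_{\min}(\text{sum})\le\tfrac12\big)\le d\,e^{-1/(8b)}.$$
After normalization on the range of $G_t$, we have $b=O(K/n)=O(A^{-0.02})$. A union bound over $t$ shows that, with probability $1-o(1)$, for all $v$ and $t$,
$$\sum_{\text{probes}}(v_{X_t}-v_{X_{2t}})^2\ge cnF_t,\qquad F_t:=\frac{v^\top G_tv}{K\ell_t}.$$
For a probe $p$, the summand is at most $2(v_p-v_{X_t})^2+2(v_p-v_{X_{2t}})^2$. Summing over $t$ uses each comparison at most twice, so $\|v\|_L^2\ge cn\sum_tF_t$.

Put $\mathcal E=\|v\|_L/\sqrt{A\log A}$. Since $\sum_{t=t_0}^{T/2}1/t\ge c\log A$, some $t$ satisfies $tF_t\le C\mathcal E^2$.

**Averages.** For this $t$, partition $I$ into $O(\sqrt t)$ consecutive blocks with lengths between $\ell_t/5$ and $\ell_t/2$. Any two points in the same or adjacent blocks are joined in $G_t$. Hence:

- the squared deviations of $v$ from its block means sum to at most $5KF_t$;
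- the squared differences between adjacent block means sum to at most $25KF_t/\ell_t\le C\sqrt t\,F_t$.

By Cauchy–Schwarz, all block means lie within $C\sqrt{tF_t}$ of one number $v_*$. For every $W\subset I$ with $|W|\ge K/t_0$, it follows that
$$\frac1{|W|}\sum_{x\in W}|v_x-v_*|\le C\sqrt{tF_t}+\sqrt{5KF_t/|W|}\le C\mathcal E.\tag{9}$$

The value $v_{a_i}$ is within $A^{-0.55}\|v\|_L\le\mathcal E$ of the mean of $v$ on $W_i$. Thus (9) gives $|v_{a_i}-v_*|\le C\mathcal E$.

There are $O(K\eta)$ anchors outside $I$, each with its own partner in $I$. Applying (9) to $I$ gives
$$\frac1K\sum_{x=0}^{K-1}|v_x-v_*|\le C\mathcal E+C\sqrt{\eta/K}\,\|v\|_L\le C\mathcal E.$$
Finally, average $|v_p-v_*|\le|v_p-v_{X_t}|+|v_{X_t}-v_*|$ over probes and times. By Cauchy–Schwarz and (7),
$$\frac1n\sum_p|v_p-v_*|\le\frac{\|v\|_L}{\sqrt{n(T-t_0)}}+\frac3K\sum_{x=0}^{K-1}|v_x-v_*|\le C\mathcal E.$$
So the mean of $|v-v_*|$ over all actions is at most $C\mathcal E$. This shows that the graph is connected and that $|v_{a_i}-\bar v|\le C\mathcal E$ for every $v$. Apply (1). $\square$

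**Proof of Theorem 4.** Fix the initial ratings given by Lemma 12. The collector is now deterministic and does not depend on the reward. By Lemma 11 and Pinsker's inequality, the two transcript laws are within $o(1)$ in total variation. The conclusion of Lemma 12 therefore holds under both hypotheses with probability $1-o(1)$.

For some $i$, the learner's policy has $\pi(a_i)\le\pi(a_{1-i})$ with probability at least $1/2-o(1)$ under $H_i$. Averaging over the probe rewards gives a fixed $r\in\mathcal R_1$, with best action $a_i$, for which this event and the bound on $\Gamma(a_i)$ hold together with probability at least $1/3$. On that event the regret is at least $1/32$. $\square$
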